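# How Many Bits Does the Answer to a Weighted Low Rank Approximation Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted low-rank approximation asks for $U,V\in\mathbb R^{n\times k}$ minimizing $\|W\circ(UV^\top-A)\|_F^2$. Li, Liang, Shi and Song study dense instances in which $W$ has $r$ distinct rows and columns and $W\circ A$ has $rp$ of them. They obtain almost linear time when $k^2r$ is somewhat smaller than $\log n$. We ask how long the answer to such an instance can be. Let $\kappa=kr\min\{k,p\}$, with $k\ge3$ and with $r$ and $rp/k$ above an absolute constant. We construct a $0/1$ matrix $W$ and a matrix $A$ of small integers whose optimum is positive but at most $2^{-2^{\Omega(\kappa)}}$. Every approximate solution has entries of size $2^{2^{\Omega(\kappa)}}$. We also prove matching bounds. Consequently, for $p=n^{o(1)}$, the factors can be output in binary in time $n^{1+o(1)}$ if and only if $\kappa=o(\log n)$. No complexity assumption is used.

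## 1 INTRODUCTION

Weighted low-rank approximation [SJ03] fits a low-rank matrix to data whose entries have unequal importance. Zero weights model missing or masked entries.

**Definition 1.1.** For $A,W\in\mathbb R^{n\times n}$, let $\mathrm{cost}(\hat A)=\|W\circ(\hat A-A)\|_F^2$, where $\circ$ is the entrywise product. Let $\mathrm{OPT}$ be the infimum of the cost over matrices $\hat A$ of rank at most $k$.

The problem is NP-hard [GG11], so provable algorithms restrict the input. Razenshteyn, Song and Woodruff [RSW16] treat weights with few distinct rows and columns. Li, Liang, Shi and Song [LLSS25] also restrict $W\circ A$, in order to handle dense inputs in subquadratic time. Their proofs use the following structure.

**Definition 1.2.** An instance is *$(r,p)$-structured* if its rows can be split into at most $r$ groups so that, within each group, the rows of $W$ coincide and $W\circ A$ has at most $p$ distinct rows. The same must hold for columns. An algorithm is given the groups and the classes of equal rows and columns within them.

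The main theorem of [LLSS25] gives time $n^{1+o(1)}$ when $k^2r=O(\log n/\log\log n)$. Its analysis allows a nonzero optimum to be doubly exponentially small in $k^2r$. That estimate comes from a general theorem about polynomials, and it looks very pessimistic. For unweighted integer matrices, $\log(1/\mathrm{OPT})$ grows at most linearly in $k$. This leads to our question:

> *How small can a nonzero optimum be, and how many bits does it take to write down an approximate solution?*

The pessimistic estimate turns out to be the truth, even for constant $r$.

**Theorem 1.3 (Main result).** Let $\kappa=kr\min\{k,p\}$. There are absolute constants $c,C>0$ such that the following hold.

- **Part 1.** Let $k\ge3$, $r\ge C$ and $Ck\le rp\le n$. There is an $(r,p)$-structured instance with $W\in\{0,1\}^{n\times n}$ and integers $|A_{ij}|\le k^C$, in which $W\circ A$ has at least $n^2/4$ nonzero entries, such that
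$$0<\mathrm{OPT}\le 2^{-2^{c\kappa}}.$$
Moreover, if $\mathrm{cost}(UV^\top)\le k^{-C}$, then at least $n/4$ rows of $U$, or at least $n/4$ rows of $V$, contain an entry of magnitude at least $2^{2^{c\kappa}}$. This covers every solution of cost at most $2^{2^{c\kappa}}\cdot\mathrm{OPT}$.

- **Part 2.** Consider any $(r,p)$-structured instance with $\tau$-bit integer entries and $\mathrm{OPT}>0$, and put $L=\tau+\log n$. Then
$$\mathrm{OPT}\ge 2^{-L\,2^{O(\kappa)}}.$$
For $\epsilon\in(0,1]$, a deterministic algorithm finds $U,V$ of cost at most $(1+\epsilon)\mathrm{OPT}$, with $L\,2^{O(\kappa/\epsilon)}$ bits per entry, in time $n\cdot2^{O(\kappa/\epsilon)}\mathrm{poly}(p,L)$.

A condition like $rp\ge Ck$ is necessary, because $\mathrm{OPT}=0$ when $rp\le k$. Part 1 forces any algorithm to write $n\,2^{\Omega(\kappa)}$ bits. Together with Part 2, this locates the boundary of the subquadratic regime.

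**Corollary 1.4.** Fix $\epsilon\in(0,1]$. Let $k,r,p$ be functions of $n$ as in Part 1, with $p=n^{o(1)}$. On instances with $n^{o(1)}$-bit entries and $\mathrm{OPT}>0$, the worst-case time to output $(1+\epsilon)$-approximate factors in binary is $n^{1+o(1)}2^{\Theta(\kappa)}$. It is therefore almost linear exactly when $\kappa=o(\log n)$. It is truly subquadratic when $\kappa/\log n$ is below a small constant, and it is not when $\kappa/\log n$ exceeds a large constant.

Every instance is $(n,1)$-structured, and then $\kappa=nk$. So the theorem also covers arbitrary masks. For $3\le k\le n/C$ and polynomially bounded data, approximate rank-$k$ matrix completion needs $2^{\Theta(nk)}$ bits in the worst case. At linear rank this is $2^{\Theta(n^2)}$.

**Comparison with Previous Works.** For $n^\gamma$-bit entries, [LLSS25, Theorem 5.1], following [RSW16], bounds a nonzero optimum from below by $2^{-n^\gamma2^{\tilde O(k^2r/\epsilon)}}$. We know of no earlier example approaching this bound. The running-time lower bound of [RSW16] is $2^{\Omega(r)}$ and assumes that random 4-SAT is hard. Part 1 is unconditional and has the full exponent $k^2r$ when $p\ge k$.

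Part 1 is the main contribution. Part 2 uses standard tools, and removes the logarithmic factors from the earlier exponent. It also assumes no bound on the solution. This matters because Part 1 shows that the box $[-2^{n^\gamma},2^{n^\gamma}]$ searched in [LLSS25, Lemma 4.1] may contain no approximate solution.

**Roadmap.** Section 2 reviews related work and Section 3 fixes notation and tools. Section 4 analyzes a perturbed chain of scalar squarings. Section 5 packs $b^2$ squarings into a constant number of equations in $b\times b$ matrices. Section 6 turns those equations into an instance and proves Part 1. Section 7 proves Part 2.

## 2 RELATED WORK

### 2.1 Weighted Low Rank Approximation

Gillis and Glineur [GG11] observed that the infimum need not be attained when entries are missing. Later algorithms add regularization [BWZ19] or relax the form of the output [WY24]. Hardness results for approximate completion with bounded entries appear in [HMRW14, CH25].

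### 2.2 Solutions of Exponential Length

Repeated squaring is the classical source of doubly exponential numbers. It shows that general separation bounds are essentially tight [JPT13], and that order types can require exponentially many bits [GPS89]. These constructions spend a constant number of variables or points on each squaring. Used with one row pattern per point, they would give only $O(r)$ squarings, whereas we need $\Omega(k^2r)$.

### 2.3 Algebraic Encodings

We borrow two ideas. The first is Strassen's degeneration of $b\times b$ matrix multiplication to $\Omega(b^2)$ independent scalar products, which uses quadratic exponents [Str87]. It is only approximate, so we make its error parameter the square of the output of the computation itself.

The second is von Staudt's encoding of equations by incidences; see [KPY20] for a version with matrix coordinates. We need a form that tolerates errors in the observed entries. We obtain it by forcing the solution to be so large that those errors become negligible.

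## 3 PRELIMINARY

We write $\|M\|$ for the spectral norm, $\sigma_i(M)$ for the singular values and $M^\dagger$ for the pseudoinverse. Logarithms are binary. A block row is written $(X,Y,Z)$ and a block column $(X;Y;Z)$.

Rows and columns of $b\times b$ matrices are indexed by $0,\dots,b-1$, and $\bar\imath=b-1-i$. The shift matrix $S_0$ satisfies $S_0e_i=e_{i+1}$ for $i<b-1$ and $S_0e_{b-1}=0$.

The expression $O^*(x)$ denotes a number or matrix of norm at most $(2b)^{O(1)}x$. We call $\delta$ *small* if $0<\delta\le(2b)^{-C_0}$, where the absolute constant $C_0$ is large enough for the statement at hand. None of these constants depends on the number $m$ of stages used below.

### 3.1 Polynomial System Solver

We use quantifier elimination and the computation of sample points for a single quartic polynomial.

**Theorem 3.1** ([BPR96]; see also [BPR06, Chapters 13–14]). Let $\Phi\in\mathbb Z[x_1,\dots,x_v]$ have degree at most $4$ and $h$-bit coefficients.

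1. The formula $\exists x:\Phi(x)\le\lambda$ is equivalent to a quantifier-free formula in $\lambda$ whose polynomials have degree $2^{O(v)}$ and integer coefficients of $h2^{O(v)}$ bits. It can be computed in time $2^{O(v)}\mathrm{poly}(h)$.
2. If $\{\Phi\le0\}$ is nonempty, it contains a point of norm at most $2^{h2^{O(v)}}$ that can be computed to $t$ binary places in time $2^{O(v)}\mathrm{poly}(h,t)$.

## 4 WARMUP

Squaring $1/4$ a total of $N$ times gives
$$\xi:=2^{-2^{N+1}}.$$
We show that the result survives errors proportional to the square of the computed output.

Take real unknowns $\theta$ and $x_t,y_t,z_t$ for $1\le t\le N$. Put $x_{N+1}:=\theta$ and $\mu:=\max_{t\le N}\{1,|x_t|,|y_t|,|z_t|\}$. Let $f_t,g_t$ be continuous functions of all the unknowns, with $|f_t|\le6\theta^2\mu$ and $|g_t|\le6\theta^2\mu^2$ whenever $|\theta|\le1/2$. Consider the system
$$x_1=\tfrac14,\qquad y_t=x_t+f_t,\qquad z_t=x_ty_t+g_t,\qquad x_{t+1}=z_t\qquad(1\le t\le N).\tag{1}$$

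**Lemma 4.1.** Let $N\ge3$.

- **Part 1.** System (1) has a solution with $\mu=1$ and $\xi/2\le\theta\le2\xi$.
- **Part 2.** If $0<|\theta|\le1/2000$ and every equation of (1) holds up to error $\theta^2$, then $\xi/2\le\theta\le2\xi$.

*Proof.* Let $a_t=2^{-2^t}$ and $e\le1/16$. Suppose $|x_1-a_1|\le e$ and $|x_{t+1}-x_t^2|\le e$ for all $t$. Then $|x_t-a_t|\le4e$ by induction, since
$$|x_{t+1}-a_{t+1}|\le|x_t-a_t|\,|x_t+a_t|+e\le4e(\tfrac12+4e)+e\le4e.$$
In particular,
$$|x_{N+1}-\xi|\le4e.\tag{2}$$

**Proof of Part 1.** Consider the box $x_t,y_t,z_t\in[-1,1]$, $\theta\in[\xi/2,2\xi]$. At a point of this box, evaluate $f_t$ and $g_t$, which are at most $24\xi^2$ in absolute value. With these values held fixed, define
$$x_1'=\tfrac14,\quad y_t'=x_t'+f_t,\quad x_{t+1}'=z_t'=x_t'y_t'+g_t,\quad\theta'=x_{N+1}'.$$
Inductively, $|x_t'|\le1/2$ and $|x'_{t+1}-x_t'^2|\le36\xi^2$. By (2), $|\theta'-\xi|\le144\xi^2\le\xi/2$. We have thus defined a continuous map from the box to itself. A fixed point exists by Brouwer's theorem, and it solves (1).

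**Proof of Part 2.** We have $|y_t-x_t|\le7\theta^2\mu$, $|z_t-x_ty_t|\le7\theta^2\mu^2$ and $|x_{t+1}-z_t|\le\theta^2$. Hence
$$|x_{t+1}-x_t^2|\le15\theta^2\mu^2.$$
Let $\nu=\max_{t\le N}\{1,|x_t|\}$. Then $\mu\le\nu+7\theta^2\mu$, so $\mu\le2\nu$. The display gives $\nu^2\le\nu+60\theta^2\nu^2$, so $\nu\le2$ and $\mu\le4$. Now (2) applies with $e=240\theta^2$ and gives $|\theta-\xi|\le960\theta^2\le|\theta|/2$. This implies the claim. ∎

## 5 FEW MATRIX EQUATIONS

An *atomic system* consists of symbols and of equations $\lambda=\alpha\beta+\gamma$ among them. The symbols include three distinguished ones, $0$, $1$ and $\Omega$.

An *assignment* $\pi$ maps symbols to real $b\times b$ matrices, with $\pi(0)=0$ and $\pi(1)=I$. Its *residual* $\mathrm{res}(\pi)$ is the largest norm of the error in an equation. We put $d(\pi,\pi')=\max_\alpha\|\pi(\alpha)-\pi'(\alpha)\|$.

**Theorem 5.1.** Let $b\ge1$, $m\ge3$, $N=mb^2$ and $\xi=2^{-2^{N+1}}$. There are an atomic system with $O(m)$ symbols and equations, and an assignment $\pi_0$ by integer matrices of norm $O^*(1)$, with the following properties. The values of $\pi_0$ include $S_0$ and $S_0^\top$, and $\pi_0(\Omega)=0$.

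- **Part 1.** Some assignment $\pi_1$ has $\mathrm{res}(\pi_1)=0$, $d(\pi_1,\pi_0)=O^*(\xi)$ and $\pi_1(\Omega)=\omega I$ with $\omega>0$.
- **Part 2.** Let $\delta$ be small. If $d(\pi,\pi_0)\le\delta$, $\pi(\Omega)\ne0$ and $\mathrm{res}(\pi)\le\delta\|\pi(\Omega)\|$, then $\xi=O^*(\delta)$ and $\|\pi(\Omega)\|\le\xi$.

*Proof.* We write $O(m)$ polynomial identities, each of bounded length and with bounded integer coefficients. To make them atomic, expand them, move negative terms to the other side, and give a symbol to each partial sum and partial product. An assignment with values $O^*(1)$ and residual $\rho\le1$ then satisfies the original identities up to $O^*(\rho)$.

**The shift and a scalar.** Take unknowns $H,S,T,\Theta$, and abbreviate $E=I-ST$ and $F=I-TS$. Impose
$$HS-SH=S,\qquad TH-HT=T,\qquad STS=S,\qquad\Theta=E\Theta E+S\Theta T.\tag{3}$$
For a parameter $|\theta|\le1/2$, the *intended values* are $H=\mathrm{diag}(0,\dots,b-1)$, $S=S_0$, $T=S_0^\top$ and $\Theta=\theta I$. They satisfy (3), and give $E=e_0e_0^\top$ and $F=e_{b-1}e_{b-1}^\top$. Put $\eta=\theta^2$.

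**Auxiliary unknowns.** We add a constant number of unknowns. Each is defined from earlier ones, either as a product or by a recursion
$$D=B_0+B_1DB_2.\tag{4}$$
In each recursion, the intended values satisfy $\|B_1\|,\|B_2\|\le1$, and $B_1^b=0$ or $B_2^b=0$. So (4) has the unique solution $\sum_{t<b}B_1^tB_0B_2^t$, and an error of norm $\rho$ in (4) changes the solution by at most $b\rho$.

For an expression $e(i)$, write $\langle e\rangle$ for an unknown with intended value $\mathrm{diag}(\eta^{e(i)})$. For $B=\mathrm{diag}(\beta_i)$, the recursions $D=E+SBDT$ and $D=F+TBDS$ define, respectively,
$$\mathrm{pre}\,B=\mathrm{diag}\Big(\prod_{t<i}\beta_t\Big),\qquad\mathrm{suf}\,B=\mathrm{diag}\Big(\prod_{t>i}\beta_t\Big).$$
Starting from $\langle1\rangle=\Theta^2$, define
$$\begin{aligned}
&\langle i\rangle=\mathrm{pre}\langle1\rangle,&&\langle\bar\imath\rangle=\mathrm{suf}\langle1\rangle,&&\langle b\rangle=\langle1\rangle\langle i\rangle\langle\bar\imath\rangle,\\
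&\langle bi\rangle=\mathrm{pre}\langle b\rangle,&&\langle b\bar\imath\rangle=\mathrm{suf}\langle b\rangle,&&\langle b^2\rangle=\langle b\rangle\langle bi\rangle\langle b\bar\imath\rangle,\\
&\langle\bar\imath^2\rangle=(\mathrm{suf}\langle\bar\imath\rangle)^2\langle\bar\imath\rangle,&&\langle(\bar\imath+b)^2\rangle=\langle\bar\imath^2\rangle\langle b\bar\imath\rangle^2\langle b^2\rangle,&&\Omega=\langle b^2\rangle^5.
\end{aligned}$$
Also define
$$J=E+SJ,\qquad J'=E+J'T,\qquad K=FJ,\qquad K'=J'F,\qquad M=J+\langle i\rangle^2MT.$$
The intended values include $K=e_{b-1}e_0^\top$, $K'=K^\top$, $M_{ij}=\eta^{2ij}$ and $\Omega=\theta^{10b^2}I$. Every entry of an intended auxiliary matrix is $0$, $1$ or a positive power of $\theta$.

**An almost entrywise product.** Set
$$X*Y:=\langle bi\rangle^2\,X\,\langle\bar\imath^2\rangle\,Y\,\langle bi\rangle^2+X\,\langle(\bar\imath+b)^2\rangle\,Y.$$
Suppose $X_{ij}=\eta^{2ij}x_{ij}$ and $Y_{jl}=\eta^{2jl}y_{jl}$. Fix $(i,l)$ and put $u=i+l$. The two exponents of $\eta$ that multiply $x_{ij}y_{jl}$ in $(X*Y)_{il}$ are
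$$\begin{aligned}2bu+2ju+\bar\jmath^2&=u(4b-2-u)+(u-\bar\jmath)^2,\\ 2ju+(\bar\jmath+b)^2&=u(4b-2-u)+(u-\bar\jmath-b)^2.\end{aligned}$$
Therefore
$$(X*Y)_{il}=\eta^{u(4b-2-u)}\sum_j\Big(\eta^{(u-\bar\jmath)^2}+\eta^{(u-\bar\jmath-b)^2}\Big)x_{ij}y_{jl}.\tag{5}$$
The numbers $\bar\jmath$ and $\bar\jmath+b$ run once through $0,\dots,2b-1$. Hence exactly one of the $2b$ powers in the sum is $\eta^0$, and it occurs at the $j$ with $i+j+l\equiv-1\pmod b$. The other powers add up to at most $2\sum_{d\ge1}\eta^{d^2}\le3\eta$.

**The chain.** For $1\le s\le m$, take unknowns $X_s,Y_s,Z_s$, and let $X_{m+1}$ stand for $\Theta^2$. Impose
$$\begin{aligned}
&\text{(a)}\ \ X_s*M=M*Y_s,&&\text{(b)}\ \ X_s*Y_s=\Theta\,(Z_s*M),\\
&\text{(c)}\ \ SZ_s\langle i\rangle^2=STX_s,&&\text{(d)}\ \ FZ_sTS\langle i\rangle^2=KX_sS\langle bi\rangle^2,\\
&\text{(e)}\ \ FZ_sF=FMF\,KX_{s+1}K',&&\text{(f)}\ \ 4EX_1E=\Theta E.
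\end{aligned}\tag{6}$$
This completes the system.

To interpret (6), give all other unknowns their intended values for some $\theta\ne0$. Write $(X_s)_{ij}=\theta\eta^{2ij}x^s_{ij}$, and likewise for $Y_s$ and $Z_s$. For $t=(s-1)b^2+jb+i+1$, put
$$x_t=x^s_{ij},\qquad z_t=z^s_{ij},\qquad y_t=y^s_{jl},\qquad\text{where }l\equiv-1-i-j\pmod b.$$
The entries of (6) now read as follows.

- By (5), equations (a) and (b) say $y_t=x_t+f_t$ and $z_t=x_ty_t+g_t$. Here $f_t,g_t$ are polynomials with $|f_t|\le3\eta\cdot2\mu$ and $|g_t|\le3\eta(\mu^2+\mu)$.
- Equation (c) says $z^s_{ij}=x^s_{i+1,j}$ for $i<b-1$.
- Equation (d) says $z^s_{b-1,j}=x^s_{0,j+1}$ for $j<b-1$.
- Equation (e) says $z^s_{b-1,b-1}=x^{s+1}_{00}$, where $x^{m+1}_{00}=\theta$.
- Equation (f) says $4x_1=1$.

All remaining entries read $0=0$. Thus (6) is system (1), with each scalar equation multiplied by a power of $\theta$ (and the first also by $4$). Each of these powers has exponent at most $2+2(2b-1)^2\le8b^2$.

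Let $\pi_0$ consist of the intended values at $\theta=0$, together with $X_s=Y_s=Z_s=0$, extended to the partial sums and products.

**Proof of Part 1.** Take the solution from Part 1 of Lemma 4.1 and form the corresponding matrices. Each named unknown differs from its value under $\pi_0$ by at most $2\xi$ in every entry. The partial sums and products therefore differ by $O^*(\xi)$. Also $\omega=\theta^{10b^2}>0$.

**Proof of Part 2.** Let $\rho=\mathrm{res}(\pi)$. Since $\pi_0(\Omega)=0$, we have $\rho\le\delta^2$. We may conjugate all values by a common matrix $I+O^*(\delta)$. This keeps the distance to $\pi_0$ at $O^*(\delta)$ and the residual at $O(\rho)$.

By Gershgorin's theorem, $H$ has simple real eigenvalues $h_i=i+O^*(\delta)$. A unit eigenvector $v$ for $h_i$ satisfies $(\pi_0(H)-iI)v=O^*(\delta)$, so $v=\pm e_i+O^*(\delta)$. After conjugation we may therefore assume $H=\mathrm{diag}(h_i)$.

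The first identity in (3) gives $(h_i-h_j-1)S_{ij}=O^*(\rho)$. Hence $S_{ij}=O^*(\rho)$ unless $i=j+1$. Similarly $T_{ij}=O^*(\rho)$ unless $j=i+1$. A further diagonal conjugation makes every $S_{i+1,i}$ equal to $1$. Then $STS=S$ gives $T_{i,i+1}=1+O^*(\rho)$. Thus
$$S=S_0+O^*(\rho),\qquad T=S_0^\top+O^*(\rho).$$

Put $\theta=\Theta_{00}$, so that $\theta=O^*(\delta)$. The last identity in (3) becomes $\Theta=\theta e_0e_0^\top+S_0\Theta S_0^\top+O^*(\rho)$, whence $\Theta=\theta I+O^*(\rho)$. We now go through the auxiliary unknowns in order, using the stability of (4). There are constantly many, so each is within $O^*(\rho)$ of its intended value at $\theta$.

In particular, $\pi(\Omega)=\theta^{10b^2}I+O^*(\rho)$. Since $\rho\le\delta\|\pi(\Omega)\|$, we obtain
$$0<\|\pi(\Omega)\|\le2\theta^{10b^2},\qquad\rho\le2\delta\,\theta^{10b^2}.$$
So $\theta\ne0$, and the scalars $x_t,y_t,z_t$ are defined.

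Substituting the intended values into (6) leaves errors $O^*(\rho)$. After dividing by the powers of $\theta$, each equation of (1) holds up to $O^*(\rho)\theta^{-8b^2}=O^*(\delta)\theta^{2b^2}\le\theta^2$. Part 2 of Lemma 4.1 gives $\xi/2\le\theta\le2\xi$. Hence $\xi\le2\theta=O^*(\delta)$ and $\|\pi(\Omega)\|\le2(2\xi)^{10}\le\xi$. ∎

## 6 SMALL OPT AND LARGE SOLUTIONS

We now convert the system of Theorem 5.1 into an instance of rank $3b$. An *observed* entry has weight $1$. All other entries have weight $0$ and target $0$.

### 6.1 The Instance

Given an assignment, define *points*, of size $b\times3b$, and *lines*, of size $3b\times b$, by
$$\begin{aligned}
&P_{\alpha,\beta}=(\alpha,\beta,I),&&P_\beta=(I,\beta,0),&&P_\infty=(0,I,0),\\
&Q_{\beta,\gamma}=(\beta;-I;\gamma),&&Q_\alpha=(-I;0;\alpha),&&Q_\infty=(0;0;I).
\end{aligned}$$
We use $P_\infty$ and $Q_\infty$. For each symbol $\alpha$ we use $P_{\alpha,\alpha}$, $P_{0,\alpha}$, $P_{1,\alpha}$, $P_\alpha$, $Q_\alpha$, $Q_{0,\alpha}$ and $Q_{\alpha,0}$. For each equation $\lambda=\alpha\beta+\gamma$ we use $P_{\alpha,\lambda}$ and $Q_{\beta,\gamma}$. Objects with the same name are identified.

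Declare the following pairs *incident*:

1. $Q_{1,0}$ with every $P_{\alpha,\alpha}$.
2. $Q_\alpha$ with $P_\infty$ and with every $P_{\alpha,\beta}$ in use.
3. $Q_{0,\beta}$ with $P_0$ and with every $P_{\alpha,\beta}$ in use.
4. $Q_\infty$ with $P_\infty$ and with every $P_\beta$.
5. $Q_{\beta,0}$ with $P_{0,0}$, $P_{1,\beta}$ and $P_\beta$.
6. For each equation $\lambda=\alpha\beta+\gamma$, the line $Q_{\beta,\gamma}$ with $P_{0,\gamma}$, $P_\beta$ and $P_{\alpha,\lambda}$.

For an exact solution of the system, $PQ=0$ on every incident pair, and $P_{0,0}Q_\Omega=\Omega$. Write $P^0,Q^0$ for the values under $\pi_0$.

The *core instance* has $b$ rows for each point and $b$ columns for each line. It also has $3b$ anchor rows and $3b$ anchor columns. The observed blocks are these:

| Rows | Columns | Target |
|---|---|---|
| a point $P$ | anchors | $P^0$ |
| anchors | a line $Q$ | $Q^0$ |
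| a point $P$ | an incident line $Q$ | $0$ |
| $P_{0,0}$ | $Q_\Omega$ | $I$ |

The last block is the *test block*. The anchor–anchor block is unobserved.

**Theorem 6.1.** The core instance has the following properties.

- **Part 1.** Some matrix of rank $3b$ has cost $m\cdot O^*(\xi^2)$, with no error in the rows of $P_{0,0}$ or the columns of $Q_\infty$.
- **Part 2.** Let $\delta$ be small, and let $\hat A$ have rank at most $3b$ and cost at most $\delta^2$. Then $\xi=O^*(\delta)$, and the top left entry of the $(P_{0,0},Q_\infty)$ block of $\hat A$ has magnitude at least $1/(8\xi)$.

**Proof of Part 1.** Evaluate the points and lines under $\pi_1$. Give the anchor rows the left factor $I$, and each point the left factor $\omega^{-1}P$. Give the anchor columns the right factor $\omega I$, and each line the right factor $Q$. The incidence blocks and the test block are then exact. The $O(m)$ other observed blocks have error $O^*(\xi)$. The values of $P_{0,0}$ and $Q_\infty$ do not depend on the assignment, so their blocks are exact. ∎

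**Proof of Part 2.** Every observed block has error at most $\delta$. Let $\hat P$ be the block of $\hat A$ between a point and the anchor columns. Let $\hat Q$ be the block between the anchor rows and a line.

*Step 1: a common bilinear form.* Factor $\hat A$ with inner dimension $3b$. The points $\hat P_0,\hat P_\infty,\hat P_{0,0}$ stack to $I+O(\delta)$. The lines $\hat Q_0,\hat Q_{0,0},\hat Q_\infty$, placed side by side, form $\mathrm{diag}(-I,-I,I)+O(\delta)$. So both anchor factors are invertible. Let $G$ be the inverse of the anchor–anchor block of $\hat A$. Then the $(P,Q)$ block of $\hat A$ equals $\hat PG\hat Q$.

*Step 2: the form is nearly scalar.* The test block gives $\|G\|\ge1/8$. Put $\zeta=\delta\|G\|$. Every incident pair then satisfies $P^0GQ^0=O^*(\zeta)$.

Split $G$ into $b\times b$ blocks $G_{uv}$. The six incidences among the three points and three lines of Step 1 show that all off-diagonal blocks are $O^*(\zeta)$. The incidences of $P_{\alpha,\alpha}$ with $Q_\alpha$ and $Q_{0,\alpha}$ then give
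$$G_{33}\pi_0(\alpha)-\pi_0(\alpha)G_{uu}=O^*(\zeta)\qquad(u=1,2).$$
Taking $\alpha=1$ shows that the three diagonal blocks agree up to $O^*(\zeta)$. Hence $G_{33}$ commutes with $S_0$ and $S_0^\top$ up to $O^*(\zeta)$. It therefore also commutes, up to $O^*(\zeta)$, with each $e_ie_0^\top=S_0^i(I-S_0S_0^\top)$.

Apply this last commutator to $e_0$. We get $G_{33}e_i=Re_i+O^*(\zeta)$, where $R$ is the top left entry of $G_{33}$. Consequently $|R|\ge\|G\|/2$ and
$$G=R(I+\Delta),\qquad\Delta=O^*(\delta).$$
In particular, the $(P_{0,0},Q_\infty)$ block of $\hat A$ is $R(I+O^*(\delta))$.

*Step 3: normalization.* Replace each $\hat Q$ by $(I+\Delta)\hat Q$, and put $\rho=\delta/|R|$. Incident pairs now have $\|\hat P\hat Q\|\le\rho$. The test pair has $\|\hat P\hat Q\|\ge(1-\delta)/|R|$.

We may multiply a point on the left, multiply a line on the right, or change the common basis, always by a matrix $I+O^*(\delta)$. Each such move changes the norms of products by a factor $1+O^*(\delta)$.

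First change basis so that $\hat P_0,\hat P_\infty,\hat P_{0,0}$ stack to $I$. Write $\hat P_{1,1}=(B_1,B_2,B_3)$. Change basis by $\mathrm{diag}(B_1,B_2,B_3)^{-1}$, and multiply those three points on the left by $B_1,B_2,B_3$ respectively. These four points now equal their values under $\pi_0$ exactly. Finally, normalize every other point and line so that the block displayed as $I$ or $-I$ in its definition is exact. All points and lines remain within $O^*(\delta)$ of their values under $\pi_0$.

*Step 4: decoding.* Let $\pi(\alpha)=\hat\alpha$ be the first block of $\hat P_{\alpha,\alpha}$. This is an assignment with $d(\pi,\pi_0)=O^*(\delta)$. Write $\approx$ for equality up to $O^*(\rho)$. The six incidence rules give, in order:

1. From $P_{0,0}$ and $P_{1,1}$, we get $\hat Q_{1,0}\approx(I;-I;0)$. Hence $\hat P_{\alpha,\alpha}\approx(\hat\alpha,\hat\alpha,I)$.
2. From $P_\infty$ and $P_{\alpha,\alpha}$, we get $\hat Q_\alpha\approx(-I;0;\hat\alpha)$.
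3. From $P_0$ and $P_{\beta,\beta}$, we get $\hat Q_{0,\beta}\approx(0;-I;\hat\beta)$. With rule 2, this gives $\hat P_{\alpha,\beta}\approx(\hat\alpha,\hat\beta,I)$.
4. From $P_0$ and $P_\infty$, we get $\hat Q_\infty\approx(0;0;I)$.
5. From $P_{0,0}$ and $P_{1,\beta}$, we get $\hat Q_{\beta,0}\approx(\hat\beta;-I;0)$. With rule 4, this gives $\hat P_\beta\approx(I,\hat\beta,0)$.
6. From $P_{0,\gamma}$ and $P_\beta$, we get $\hat Q_{\beta,\gamma}\approx(\hat\beta;-I;\hat\gamma)$. The incidence with $P_{\alpha,\lambda}$ then gives $\hat\lambda\approx\hat\alpha\hat\beta+\hat\gamma$.

So $\mathrm{res}(\pi)=O^*(\delta)/|R|$. The test product is $\approx\pi(\Omega)$, which gives $\|\pi(\Omega)\|\ge1/(4|R|)$. Hence $\mathrm{res}(\pi)=O^*(\delta)\|\pi(\Omega)\|$.

Part 2 of Theorem 5.1 now applies, with $O^*(\delta)$ in place of $\delta$. It gives $\xi=O^*(\delta)$ and $\|\pi(\Omega)\|\le\xi$. Thus $|R|\ge1/(4\xi)$, and the last sentence of Step 2 finishes the proof. ∎

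### 6.2 Proof of Part 1 of Theorem 1.3

Let $b=\lfloor k/3\rfloor\ge k/5$ and $m=\lfloor c_1r\min\{k,p\}/k\rfloor$, where $c_1>0$ is a sufficiently small absolute constant. The hypotheses give $m\ge\lfloor c_1C\rfloor$. For $C$ large we therefore have $m\ge3$ and $N-1\ge c\kappa$, where $c=c_1/100$.

Extend the core instance in three steps.

1. Add $k-3b$ rows and columns, with all their entries observed. The target is $I$ on the new diagonal block and $0$ elsewhere. The instance now has $O(mk)\le n/4$ rows and columns.
2. Replicate the first row of $P_{0,0}$ and the first column of $Q_\infty$ until each has $\lceil n/4\rceil$ copies.
3. Reach size $n\times n$ by adding an observed all-ones block, with all cross entries unobserved. This block has at least $n/2$ rows and columns.

**Structure.** The rows form $O(m)$ groups on which the rows of $W$ coincide, and each group has at most $k$ distinct rows of $W\circ A$. Split each group into at most $\lceil k/p\rceil\le2k/\min\{k,p\}$ parts with at most $p$ distinct rows each. For $c_1$ small, there are at most $r$ parts. Columns are treated in the same way. The targets are integers of size $O^*(1)\le k^C$.

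**The optimum is small.** Take the matrix from Part 1 of Theorem 6.1. Form its direct sum with $I_{k-3b}$ and replicate the chosen row and column, which adds no cost. Fit the all-ones block by giving its rows and columns one common unit vector as factor. For $C$ large,
$$\mathrm{OPT}\le m\cdot O^*(\xi^2)\le\xi\le2^{-2^{c\kappa}},\qquad 2^{2^{c\kappa}}\cdot\mathrm{OPT}\le\xi^{1/2}\le k^{-C}.$$

**The optimum is positive.** Let $\hat A=UV^\top$ have cost at most $\delta^2$, where $0<\delta\le k^{-C/2}$. Keep any one copy of the replicated row and any one copy of the replicated column, and discard the rows and columns of the all-ones block.

Take the Schur complement with respect to the block added in step 1. It has rank at most $3b$, and it differs from the core block of $\hat A$ by at most $2\delta^2\le\delta$ in Frobenius norm. Its cost in the core instance is therefore at most $4\delta^2$. Part 2 of Theorem 6.1 gives $\xi=O^*(\delta)$. So $\delta$ cannot be arbitrarily small, and $\mathrm{OPT}>0$.

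**The solution is large.** The same application of Theorem 6.1 shows that $|\hat A_{ij}|\ge1/(16\xi)$ for every copy $i$ of the row and every copy $j$ of the column. Each $\hat A_{ij}$ is an inner product of length $k$. Hence all these rows of $U$, or all these rows of $V$, contain an entry of magnitude at least
$$(16k\xi)^{-1/2}\ge2^{2^{N-1}}\ge2^{2^{c\kappa}}.\qquad∎$$

## 7 LOWER BOUND ON OPT AND RECOVERING A SOLUTION

We restrict each group to its leading singular vectors, as is standard in dimension reduction [CEM+15]. What remains is a quartic polynomial in $O(\kappa/\epsilon)$ variables.

**Lemma 7.1.** Let $M$ be the submatrix of $W\circ A$ formed by one row group, and let $1\le q\le p$. There is an integer matrix $B$ with at most $q$ columns and $O(qL)$-bit entries such that $\|(I-BB^\dagger)M\|\le2\sigma_{q+1}(M)$. Equal rows of $M$ give equal rows of $B$, and the distinct rows of $B$ can be computed in time $\mathrm{poly}(r,p,L)$.

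*Proof.* If $M$ has rank at most $q$, take a column basis. Otherwise $M$ has a nonzero integer minor of order $q+1$, so $\sigma_1^q\sigma_{q+1}\ge1$. Since $\sigma_1\le2^{O(L)}$, this gives $\sigma_{q+1}/\sigma_1\ge2^{-O(qL)}$.

It therefore suffices to compute a singular value decomposition to $O(qL)$ bits of backward accuracy, round the top $q$ left singular vectors to the same precision, and clear denominators. We do this on the table of distinct rows and columns of $M$, scaled by the square roots of their multiplicities. That table has size at most $p\times rp$. ∎

**Proof of Part 2 of Theorem 1.3.** Put $q=\min\{p,\ k+\lceil4k/\epsilon\rceil\}$. Apply Lemma 7.1 to every row group and, after transposing, to every column group. Require the part of $U$ or $V$ in each group to have the form $BX$, with a separate unknown matrix $X$ for each group.

The cost becomes an integer polynomial $\Phi$ of degree at most $4$ in $v\le2rqk=O(\kappa/\epsilon)$ variables. Its coefficients have $O(qL)$ bits and can be computed from the table of classes. Let $\Phi^*=\inf\Phi$. We claim that
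$$\mathrm{OPT}\le\Phi^*\le(1+\epsilon)^2\,\mathrm{OPT}.\tag{7}$$

The first inequality is clear. For the second, fix any $U,V$ and a row group with weight vector $w$. Let $\Pi$ be the orthogonal projector onto the row space of $V^\top\mathrm{diag}(w)$, which has rank at most $k$. The group costs at least $\|M-M\Pi\|_F^2$.

A least-squares choice of the group's rows of $U$ attains this value. Multiply that choice on the left by $BB^\dagger$. The result has the required form, and its cost is
$$\|M-M\Pi\|_F^2+\|(I-BB^\dagger)M\Pi\|_F^2\le\|M-M\Pi\|_F^2+4k\,\sigma_{q+1}(M)^2.$$
If $q=p$, the last term vanishes. Otherwise it is at most $\epsilon\|M-M\Pi\|_F^2$, because $(q+1-k)\sigma_{q+1}(M)^2\le\|M-M\Pi\|_F^2$. Doing this for all row groups, and then for all column groups, proves (7).

By Theorem 3.1(1), we can compute a description of the half-line $\{\lambda:\exists x\ \Phi(x)\le\lambda\}$. Its endpoint $\Phi^*>0$ is a root of a nonzero integer polynomial with $L2^{O(\kappa/\epsilon)}$-bit coefficients. Cauchy's root bound gives $\Phi^*\ge2^{-L2^{O(\kappa/\epsilon)}}$. With $\epsilon=1$, inequality (7) yields the stated bound on $\mathrm{OPT}$.

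For the algorithm, use binary search to find a rational $\lambda\in[(1+\epsilon)\Phi^*,(1+2\epsilon)\Phi^*]$ with $L2^{O(\kappa/\epsilon)}$ bits. Theorem 3.1(2) supplies a point with $\Phi\le\lambda$ and norm at most $2^{L2^{O(\kappa/\epsilon)}}$. Rounding it to $L2^{O(\kappa/\epsilon)}$ binary places changes $\Phi$ by at most $\epsilon\Phi^*$. Compute one row of $U$ or $V$ per class and copy it to all members of the class. Rescaling $\epsilon$ by a constant gives the claimed accuracy, bit length and running time. ∎

## 8 CONCLUSION

For $(r,p)$-structured instances in the range of Theorem 1.3, the worst-case bit length of the optimum and of an approximate solution is exponential in $kr\min\{k,p\}$. The exponent in the algorithms of [RSW16, LLSS25] is thus forced by the length of the answer. For $p=n^{o(1)}$, almost linear time is possible exactly when $kr\min\{k,p\}=o(\log n)$.

## 9 LIMITATIONS

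Part 1 does not cover $k\le2$ or $r<C$, and we have not optimized $C$. The bounds match for constant $\epsilon$ only.

The time lower bound concerns numbers written in binary or as fractions. It does not apply to implicit outputs, such as arithmetic circuits or floating-point numbers with unbounded exponents.

Zero weights are essential to the construction. With positive integer weights, comparison with the unweighted problem shows that a nonzero optimum is at least $2^{-O(kL)}$.

## 10 SOCIETAL IMPACT

The results are mathematical, and we see no direct harmful use. They show that a norm bound or a regularizer can change the optimum of a masked fitting problem drastically, so such choices should be stated as part of the model.
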